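\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\real}{\mathbb{R}}
\newcommand{\integers}{\mathbb{Z}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Gp}{\bar{G}}
\newcommand{\one}{\mathbf{1}}

\title{How Much Independence Does the\\ Modified Subgradient-Push Algorithm Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The modified subgradient-push algorithm minimizes a sum of $n$ Lipschitz convex functions over a random directed network, silencing every node whose push-sum weight is below a threshold $\theta$. Rezaeinia and Gharesifard bounded its convergence rate for $\theta=n^{-2n}$ and i.i.d.\ graphs drawn from a collection with strongly connected union. We determine how far independence can be weakened to $k$-wise independence. For this threshold, step sizes $t^{-\gamma}$ with $0<\gamma\le 1$, and a nonempty bounded set of minimizers, almost sure convergence to the optimal value is guaranteed if and only if $k\ge 2(n-1)\lfloor 1/\gamma\rfloor$. For $1/2<\gamma<1$, their rate $O(t^{\gamma-1})$ still holds at $k=2n-2$, whereas the expected error can tend to infinity at $k=2n-3$. This robustness requires a very small threshold. For fixed $\gamma$, an order $k=O(n^2)$ suffices if $\theta\le 1/(n^3n!)$, but for every $\theta\le1$ the order must exceed $\theta\, n!/n^4$. Among collections containing a strongly connected graph, the worst-case order is $1+\theta\,n!$ up to a factor polynomial in $n$.
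\end{abstract}

\section{Introduction}

Suppose that each of $n\ge2$ nodes holds a convex function $f_i:\real^d\to\real$, and that the nodes wish to
\begin{equation}\label{eq:problem}
\text{minimize } F(z)\triangleq\sum_{i=1}^n f_i(z),\qquad z\in\real^d,
\end{equation}
by passing messages over directed links that come and go at random. Rezaeinia and Gharesifard~\cite{RG} study a modified subgradient-push (MSP) algorithm for this task, in which a node transmits only when its weight is at least $n^{-2n}$. For independent and identically distributed graphs, they recall that it converges almost surely and they bound its rate; see also the journal paper~\cite{RGL}.

Independence of the whole sequence of graphs is a strong hypothesis. It cannot be checked from the statistics of a bounded number of rounds at a time, and it fails for link schedules produced by hashing, which are typically only $k$-wise independent. It matters particularly for MSP, because the past graphs decide which nodes are silent. A link is useless if it appears only when its sender is silent.

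The purpose of this paper is to find the exact order of independence that MSP needs, and to show how this order depends on the threshold. The second question gives a reason for choosing a threshold as small as the one in~\cite{RG}: with a constant threshold, the required order grows from linear in $n$ to at least $n^{(1-o(1))n}$.

\subsection{Mathematical Preliminaries}

We write $[n]=\{1,\dots,n\}$ and call $S\subseteq[n]$ nontrivial if neither $S$ nor $S^c$ is empty. The norm $\|\cdot\|$ is Euclidean, a prime denotes transposition, $\one$ is the all-ones vector, and $e_v$ is a standard basis vector. Time intervals are sets of consecutive nonnegative integers. The letter $C$ denotes a finite constant that may change from line to line and does not depend on time, on the horizon, or on the sample path.

\subsubsection{Graph theory}
All graphs are directed, have node set $[n]$, and contain every self-loop. We omit loops when listing edges but count them in out-degrees. The edge $(j,i)$ goes from $j$ to $i$. An edge \emph{crosses} $S$ if exactly one of its endpoints is in $S$. A graph is \emph{weakly connected} if every nontrivial set is crossed by one of its edges.

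\subsubsection{Sequences with limited independence}
Random variables are \emph{$k$-wise independent} if any $k$ of them are mutually independent. A family of bits is \emph{$(k,q)$-independent} if, for every index set $J$ with $|J|\le k$, the bits indexed by $J$ all equal $1$ with probability $q^{|J|}$. For $k\ge1$, inclusion--exclusion shows that this means $k$-wise independence with mean $q$. For $k=0$ it is no restriction.

\subsection{Push-sum and Limited Independence}

Push-sum averaging is due to Kempe, Dobra and Gehrke~\cite{KDG}, and Nedi\'c and Olshevsky~\cite{NO} analyzed its subgradient version on uniformly strongly connected sequences. Dependent random networks have been treated under hypotheses of other kinds. Shi, Anderson and Johansson~\cite{SAJ} study consensus under connectivity independence, arc independence and mixing. Aghajan and Touri~\cite{AT} prove convergence of a distributed subgradient method when the weights are doubly stochastic and connected in conditional expectation given the past. Under $k$-wise independence the past may determine the next graph, so such conditional hypotheses can fail. We know of no earlier result on MSP under $k$-wise independence.

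Our probabilistic tools come from the theory of limited independence. The closest work is that of Benjamini, Gurel-Gurevich and Peled~\cite{BGP}. They apply the second moment method to blocks of bits, amplify independence by sharing a random shift between blocks, and use the classical moment problem. A related parity obstruction at order $2k-1$ appears in~\cite{She}. We also use the dual BCH construction of~\cite{ABI}, and Lemma~\ref{lem:steer} below is a qualitative variant of a result of Boppana, H{\aa}stad, Lee and Viola~\cite{BHLV} on sums confined to a residue class. The new ingredients are graph sequences that force a transmission whatever the current weights are, and two networks in which limited independence can keep a sender silent.

\section{Statement of the Problem}

Throughout, $f_i$ is convex and $L_i$-Lipschitz, $L=\sum_iL_i$, and the set $Z^*$ of solutions of~\eqref{eq:problem} is nonempty. The optimal value is $F^*$. The links available at time $t\ge0$ form a random graph $\Gp(t)$, and nodes know their current out-degrees. We keep the hypotheses of~\cite{RG} on the law of each single graph, and ask for the least $k$ such that $k$-wise independence of $\{\Gp(t)\}$ guarantees convergence.

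\section{Modified Subgradient-Push Algorithm}

Fix a threshold $\theta\in(0,1]$. Node $i$ stores a vector $x_i(t)\in\real^d$, with deterministic initial value, and a weight $y_i(t)$, with $y_i(0)=1$. It is \emph{active} at time $t$ if $y_i(t)\ge\theta$. The effective graph $G(t)$ is obtained from $\Gp(t)$ by deleting the non-loop edges that leave inactive nodes. An inactive node thus keeps its values, as the column-stochastic formulation in~\cite{RG} requires. A non-loop edge \emph{fires} at time $t$ if it belongs to $G(t)$.

Let $d_j(t)$ be the out-degree of $j$ in $G(t)$. Put $W_{ij}(t)=1/d_j(t)$ if $(j,i)$ is an edge of $G(t)$, and $W_{ij}(t)=0$ otherwise. The algorithm is
\begin{equation}\label{eq:msp}
\begin{aligned}
w_i(t+1)&=\sum_jW_{ij}(t)x_j(t), & y_i(t+1)&=\sum_jW_{ij}(t)y_j(t),\\
z_i(t+1)&=\frac{w_i(t+1)}{y_i(t+1)}, & x_i(t+1)&=w_i(t+1)-\alpha(t+1)g_i(t+1),
\end{aligned}
\end{equation}
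where $g_i(t)$ is a measurably chosen subgradient of $f_i$ at $z_i(t)$. Unless stated otherwise, $\alpha(t)=t^{-\gamma}$ with $0<\gamma\le1$. The averaged estimate is
\[
\tilde z_i(T)=\frac1{\Sigma(T)}\sum_{t=1}^T\alpha(t)z_i(t),\qquad \Sigma(T)=\sum_{t=1}^T\alpha(t).
\]

A \emph{weight vector} is a nonnegative vector in $\real^n$ with sum $n$. Each $y(t)$ is one, since $W(t)$ is column-stochastic. An active node retains at least $\theta/n$ and an inactive node loses nothing. By induction,
\begin{equation}\label{eq:floor}
y_i(t)\ge\theta/n,\qquad W_{ij}(t)y_j(t)\ge\theta/n\quad\text{whenever }W_{ij}(t)>0 .
\end{equation}

\section{Random Setting and Main Results}

\begin{assumption}[of order $k$]\label{as:k}
The sequence $\{\Gp(t)\}$ satisfies the following:
\begin{enumerate}[(i)]
\item all the $\Gp(t)$ have the same law, whose support we denote by $\mathcal G$;
\item the union of the graphs in $\mathcal G$ is strongly connected;
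\item the $\Gp(t)$ are $k$-wise independent.
\end{enumerate}
\end{assumption}

With full independence in (iii), this is Assumption~1 of~\cite{RG}.

\begin{definition}
An order $k\ge1$ is \emph{sufficient} for $(n,\theta,\gamma)$ if $F(z_i(t))\to F^*$ almost surely for all $i$, for every sequence satisfying Assumption~\ref{as:k} of order $k$, all initial values, and all Lipschitz convex costs with $Z^*$ nonempty and bounded. We write $\kappa(n,\theta,\gamma)$ for the least sufficient order, and set $\kappa=\infty$ if there is none.
\end{definition}

Our first two results include the threshold $\theta=n^{-2n}$ of~\cite{RG}.

\begin{theorem}\label{thm:exact}
If $n\ge2$, $0<\gamma\le1$ and $0<\theta\le n^{2-n}$, then
\[
\kappa(n,\theta,\gamma)=2(n-1)\lfloor1/\gamma\rfloor .
\]
The lower bound holds for every $\theta\in(0,1]$, with $d=1$ and with $\mathcal G$ consisting of two graphs, one of them strongly connected. In this example convergence fails with probability one.
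\end{theorem}

For example, the step sizes of~\cite{RG} need exactly order $2n-2$, and $1/\sqrt t$ needs exactly order $4n-4$. The rate of~\cite{RG} has the same sharp boundary.

\begin{theorem}\label{thm:rate}
Let $n\ge2$ and $0<\theta\le n^{2-n}$. The set $Z^*$ need not be bounded.
\begin{enumerate}[(i)]
\item If $1/2<\gamma<1$ and Assumption~\ref{as:k} holds with order $2n-2$, then all the $z_i(t)$ converge almost surely to a common point of $Z^*$, and $\Ex[F(\tilde z_i(T))]-F^*=O(T^{\gamma-1})$.
\item If $1/2<\gamma<1$, there are costs and a sequence satisfying Assumption~\ref{as:k} with order $2n-3$ for which $\Ex[F(\tilde z_n(T))]-F^*=\Omega(T^{1-\gamma})$.
\item If Assumption~\ref{as:k} holds with order $4n-4$ and the step size is constant and equal to $T^{-1/2}$, then $\Ex[F(\tilde z_i(T))]-F^*=O(T^{-1/2})$.
\end{enumerate}
The implied constants depend on $n$, $\theta$, $\gamma$, the law of $\Gp(0)$, the costs and the initial values.
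\end{theorem}

Our last result shows that the required order stops being polynomial at $\theta=1/n!$, up to polynomial factors.

\begin{theorem}\label{thm:threshold}
Let $n\ge2$, $0<\gamma\le1$ and $0<\theta\le1$.
\begin{enumerate}[(i)]
\item We have $\kappa(n,\theta,\gamma)>\theta\,n!/n^4$. More precisely, for every integer $1\le k\le\theta\,n!/n^4$ there are costs with a unique minimizer and a sequence satisfying Assumption~\ref{as:k} of order $k$ for which $F(z_n(t))\to\infty$ almost surely. Here $\mathcal G$ consists of three graphs, one of them strongly connected.
\item If $\theta\le1/(n^3n!)$, then $\kappa(n,\theta,\gamma)\le2(n-1)^2\lfloor1/\gamma\rfloor$.
\item Among sequences for which $\mathcal G$ contains a strongly connected graph, the order $2(n+\lfloor2\theta\,n!\rfloor)\lfloor1/\gamma\rfloor$ is sufficient.
\end{enumerate}
\end{theorem}

Part (iii) covers independent failures, within each round, of the links of a fixed strongly connected network. It also shows that all our counterexamples would converge if their graphs were drawn independently from the same law. For thresholds above both $n^{2-n}$ and $1/(n^3n!)$, we do not know whether a finite order always suffices without the extra hypothesis in (iii).

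The upper bounds are developed in Section~\ref{sec:upper} and the examples in Section~\ref{sec:lower}.

\section{Convergence Analysis}\label{sec:upper}

\subsection{Words that Open a Cut}

A \emph{word} is a finite sequence of graphs from $\mathcal G$. Limited independence controls the occurrences of a fixed word, but not their correlation with the weights. We therefore need words that work for all weight vectors at once.

\begin{definition}
A word \emph{opens} a nontrivial set $S$ if, whenever it is applied to a weight vector with $\sum_{i\in S}y_i\ge|S|$, some edge crossing $S$ fires during the word.
\end{definition}

\begin{lemma}\label{lem:words}
Every nontrivial set is opened by a word of length at most $\ell$, where
\begin{enumerate}[(i)]
\item $\ell=n-1$ if $\theta\le n^{2-n}$;
\item $\ell=(n-1)^2$ if $\theta\le1/(n^3n!)$;
\item $\ell=n+\lfloor2\theta\,n!\rfloor$ if $\mathcal G$ contains a strongly connected graph $H$.
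\end{enumerate}
\end{lemma}

\begin{proof}
Fix $S$. The \emph{depth} of a node is its directed distance to $S^c$, measured in the union of $\mathcal G$ for (i) and (ii), and in $H$ for (iii). A node of depth $h\ge1$ has no out-neighbor of depth $0,\dots,h-2$, and each of these depths occurs. Its out-degree is therefore at most $n-h+1$.

In each part we construct a word and suppose, for a contradiction, that no crossing edge fires. The total weight of $S$ is then constant and at least $|S|$, so at every time some node of $S$ has weight at least $1$.

(i) List $S$ as $v_1,\dots,v_s$ in nonincreasing order of depth. Choose $H_a\in\mathcal G$ containing an edge from $v_a$ to a node of smaller depth. That node lies in $S^c\cup\{v_{a+1},\dots,v_s\}$. Apply $H_1,\dots,H_s$ in this order.

We claim that just before $H_a$, some $v_b$ with $b\ge a$ has weight at least $n^{1-a}$. This holds for $a=1$. Suppose it holds for $a$. If $b>a$, then $v_b$ retains at least $n^{-a}$. If $b=a$, then $v_a$ is active, because $n^{1-a}\ge n^{2-n}\ge\theta$. It sends at least $n^{-a}$ along the chosen edge, which must end at a later node of the list. This proves the claim. At $a=s$ there is no later node, a contradiction.

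(ii) For $H\in\mathcal G$, let $B_H$ be the $S\times S$ block of the matrix $W$ that $H$ would produce with all nodes active. Its column sums are at most $1$. For $u\in S$, choose a shortest path from $u$ to $S^c$ and a graph containing each successive edge. This gives a word of length at most $n-1$ whose matrix product $B^u$ satisfies $\one'B^ue_u\le1-1/n!$, by the degree bound.

Starting from the empty word, treat the nodes $v\in S$ one at a time. Let $B$ be the product for the word built so far. If $\one'Be_v\le1-1/n$, append nothing. Otherwise some entry $(Be_v)_u$ is at least $1/n$, and we append the word of $u$. Appending never increases a column sum. The final word thus has length at most $\ell=(n-1)^2$, and all column sums of its product are at most $1-1/(n\cdot n!)$.

Since no crossing edge fires, the true weights on $S$ satisfy $y_S(t+1)\le B_Hy_S(t)+\theta\one$ entrywise when $H$ is applied. If $Y\ge|S|$ is their constant sum, then
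\[
Y\le\Big(1-\frac1{n\cdot n!}\Big)Y+\ell|S|\theta<Y ,
\]
because $\ell\theta<1/(n\cdot n!)$. This is a contradiction.

(iii) Apply $H$ at times $0,\dots,\ell-1$, and let $d_j$ denote its out-degrees. We count transmitted weight as in chip-firing games~\cite{BL}. Let $U_v(T)$ be the sum of $y_v(t)$ over the times $t<T$ at which $v$ is active. Then
\[
y_v(T)=y_v(0)-U_v(T)+\sum_{j:\,(j,v)\in H}U_j(T)/d_j .
\]
For each edge $(j,v)$ of $H$, it follows that
\[
U_j(T)\le d_j\big(U_v(T)+y_v(T)\big)\le d_j\big(U_v(T+1)+\theta\big).
\]
Let $b_h$ be the maximum of $U_v(\ell-h+1)$ over nodes of depth $h$. Nodes of depth $1$ are never active, so $b_1=0$, and $b_h\le(n-h+1)(b_{h-1}+\theta)$. Hence $b_h\le\theta\sum_{a=1}^{n-1}a!\le2\theta(n-1)!$. Depths are at most $n-1$, and some node of $S$ has weight at least $1\ge\theta$ at each time. Therefore
\[
\ell-n+2\le\sum_{v\in S}U_v(\ell-n+2)\le2\theta\,n!,
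\]
contrary to the choice of $\ell$.
\end{proof}

Call a time interval $I$ \emph{connecting} if $\bigcup_{t\in I}G(t)$ is weakly connected.

\begin{lemma}\label{lem:tail}
Suppose that every nontrivial set is opened by a word of length at most $\ell$, and that Assumption~\ref{as:k} holds with order $2r\ell$ for an integer $r\ge1$. Then every finite interval $I$ satisfies
\[
\Pr(I\text{ is not connecting})\le C(1+|I|)^{-r}.
\]
\end{lemma}

\begin{proof}
Fix one such word for each set. If $I$ is not connecting, some nontrivial $S$ is crossed by no edge that fires during $I$. Its total weight is constant during $I$. Replacing $S$ by $S^c$ if necessary, this weight is at least $|S|$. So the word of $S$ does not occur in $I$.

Take $N=\lfloor|I|/\ell\rfloor$ disjoint blocks of length $\ell$ in $I$; we may assume $N\ge1$. For fixed $S$, let $X$ count the blocks that begin with the word of $S$. It is a sum of $2r$-wise independent bits with a common mean $p_S>0$. Its central moment of order $2r$ is that of a binomial variable, and so is $O(N^r)$. Markov's inequality gives $\Pr(X=0)\le CN^r/(Np_S)^{2r}$. Now sum over $S$.
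\end{proof}

\subsection{Disagreement Along a Sample Path}

Let $\bar x(t)=\frac1n\sum_ix_i(t)$ and $D(t)=\max_i\|z_i(t+1)-\bar x(t)\|$. Set $t_0=0$, and let $t_{h+1}$ be the first time for which $[t_h,t_{h+1})$ is connecting. Under the hypotheses of Lemma~\ref{lem:tail}, these times are almost surely finite. Put
\[
a_h=\sum_{t_h\le t<t_{h+1}}\alpha(t+1).
\]
The next proof adapts the quadratic argument of~\cite{NOOT} to the row-stochastic form of push-sum used in~\cite{LL}.

\begin{lemma}\label{lem:dis}
Suppose that all $t_h$ are finite, and let the step sizes be any nonnegative numbers. If $a_h\to0$, then $D(t)\to0$. Moreover, with $C$ independent of the step sizes,
\[
\sum_{t\ge0}\alpha(t+1)D(t)\le C\Big(1+\sum_{h\ge0}a_h^2\Big).
\]
\end{lemma}

\begin{proof}
The matrix $P_{ij}(t)=W_{ij}(t)y_j(t)/y_i(t+1)$ is row-stochastic. Define seminorms on $(\real^d)^n$ by $|v|_t^2=\min_c\sum_iy_i(t)\|v_i-c\|^2$. Decomposing the variance in each row gives
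\begin{equation}\label{eq:var}
|v|_t^2-|P(t)v|_{t+1}^2=\sum_{i,j}W_{ij}(t)y_j(t)\,\|v_j-(P(t)v)_i\|^2\ge0 .
\end{equation}

We claim that on a connecting interval $[a,b)$ of any length, the recursion $v(t+1)=P(t)v(t)$ satisfies $|v(b)|_b\le\rho|v(a)|_a$, where $\rho^2=1-\theta/(2n^4)$. It suffices to take $d=1$ and $R=\max_iv_i(a)-\min_iv_i(a)>0$. There are a nontrivial $S$ and a number $c$ such that $v_i(a)\le c$ on $S$ and $v_i(a)\ge c+R/n$ on $S^c$. These inequalities persist up to the first time $t\in[a,b)$ at which an edge $(j,i)$ crossing $S$ fires. By~\eqref{eq:floor}, the terms of~\eqref{eq:var} containing $W_{ij}(t)$ and $W_{ii}(t)$ then sum to at least $\frac\theta{2n}(R/n)^2$. Since $|v(a)|_a^2\le nR^2$, the claim follows.

Now let $v_i(t)=x_i(t)/y_i(t)$. Then $z(t+1)=P(t)v(t)$, and~\eqref{eq:floor} gives
\[
|v(t+1)-z(t+1)|_{t+1}\le\alpha(t+1)L\sqrt{n/\theta}.
\]
The $y(t+1)$-weighted mean of $z(t+1)$ is $\bar x(t)$, so $D(t)\le\sqrt{n/\theta}\,|v(t)|_t$. By linearity,
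\[
|v(t_{h+1})|_{t_{h+1}}\le\rho|v(t_h)|_{t_h}+Ca_h,\qquad
|v(t)|_t\le|v(t_h)|_{t_h}+Ca_h\quad(t_h\le t<t_{h+1}).
\]
Thus $D(t)\le C\big(\rho^h+\sum_{j\le h}\rho^{h-j}a_j\big)$ for $t_h\le t<t_{h+1}$. This gives the first assertion. For the second, multiply by $\alpha(t+1)$, sum, and use $2a_h\le1+a_h^2$ and $2a_ha_j\le a_h^2+a_j^2$.
\end{proof}

\subsection{Convergence of the MSP Algorithm}

\begin{proposition}\label{prop:upper}
Under the hypotheses of Lemma~\ref{lem:tail}, the following hold for all $i$.
\begin{enumerate}[(i)]
\item If $1/(r+1)<\gamma\le1$ and $Z^*$ is bounded, then $F(z_i(t))\to F^*$ almost surely.
\item For any positive deterministic step sizes, with $C$ independent of them,
\[
\Ex[F(\tilde z_i(T))]-F^*\le\frac{C(1+Q_T)}{\Sigma(T)},\qquad
Q_T=\sum_{1\le s\le t\le T}\frac{\alpha(s)\alpha(t)}{(1+t-s)^r}.
\]
\item If $1/2<\gamma<1$, then $\sup_TQ_T<\infty$, and the $z_i(t)$ converge almost surely to a common point of $Z^*$.
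\end{enumerate}
\end{proposition}

\begin{proof}
We have $\bar x(t+1)=\bar x(t)-\frac{\alpha(t+1)}n\sum_ig_i(t+1)$. For $z^*\in Z^*$, convexity and the Lipschitz bound give
\[
g_i(t+1)'(\bar x(t)-z^*)\ge f_i(\bar x(t))-f_i(z^*)-2L_iD(t).
\]
As in~\cite{NO}, it follows that
\begin{equation}\label{eq:descent}
\|\bar x(t+1)-z^*\|^2\le\|\bar x(t)-z^*\|^2-\frac{2\alpha(t+1)}n\big(F(\bar x(t))-F^*-2LD(t)\big)+\frac{\alpha(t+1)^2L^2}{n^2}.
\end{equation}

(i) Choose $\beta\in(1/(r+1),\gamma)$. For each power of two $T$, cover $[T,3T)$ by consecutive intervals of length $\lceil T^\beta\rceil$. By Lemma~\ref{lem:tail}, the probability that one of them is not connecting is $O(T^{1-(r+1)\beta})$. This is summable over powers of two. By the Borel--Cantelli lemma, almost surely $t_{h+1}-t_h=O(t_h^\beta)$. Hence $a_h=O(t_h^{\beta-\gamma})\to0$, and $D(t)\to0$.

Fix $\epsilon>0$, and let $\delta(t)$ be the distance from $\bar x(t)$ to $Z^*$. Since $Z^*$ is compact and $F$ is convex, there is $c>0$ such that $F-F^*\ge c$ at all points at distance at least $\epsilon$ from $Z^*$. For large $t$, \eqref{eq:descent} gives $\delta(t+1)^2\le\delta(t)^2-c\,\alpha(t+1)/n$ when $\delta(t)\ge\epsilon$. Otherwise, $\delta(t+1)\le\epsilon+\alpha(t+1)L/n\le2\epsilon$. Since $\sum_t\alpha(t)=\infty$, we obtain $\limsup_t\delta(t)\le2\epsilon$. This proves (i).

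(ii) We may set the step sizes after time $T$ to zero. If $t_h\le s\le t<t_{h+1}$, then $[s,t)$ is not connecting. Expanding the squares and applying Lemma~\ref{lem:tail} gives $\Ex\sum_ha_h^2\le CQ_T$. By Lemma~\ref{lem:dis},
\begin{equation}\label{eq:sumD}
\Ex\sum_{t<T}\alpha(t+1)D(t)\le C(1+Q_T).
\end{equation}
Summing~\eqref{eq:descent}, and using convexity and $F(z_i(t+1))\le F(\bar x(t))+LD(t)$, we get
\[
\Sigma(T)\big(F(\tilde z_i(T))-F^*\big)\le\frac n2\|\bar x(0)-z^*\|^2+3L\sum_{t<T}\alpha(t+1)D(t)+\frac{L^2}{2n}\sum_{t=1}^T\alpha(t)^2 .
\]
The last sum is at most $Q_T$, and (ii) follows.

(iii) Splitting at $s=t/2$ shows that $\sum_{s\le t}s^{-\gamma}/(1+t-s)=O(t^{-\gamma}\log(2t))$, so $Q_T$ is bounded. By~\eqref{eq:sumD}, almost surely $\sum_t\alpha(t+1)D(t)<\infty$. On this event, \eqref{eq:descent} implies that $\|\bar x(t)-z^*\|$ converges for every $z^*\in Z^*$, and that $\liminf_tF(\bar x(t))=F^*$. A subsequence of $\bar x(t)$ therefore converges to a point of $Z^*$, and then so does the whole sequence. Finally, $D(t)\to0$ by the first paragraph of the proof of (i).
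\end{proof}

\section{Lower Bounds}\label{sec:lower}

All our examples use $d=1$, arbitrary initial values, and the costs
\begin{equation}\label{eq:costs}
f_1(z)=2|z|,\qquad f_n(z)=z,\qquad f_i(z)=0\quad(1<i<n).
\end{equation}
Here $Z^*=\{0\}$, $F^*=0$ and $F(z)\ge|z|$. Call node $n$ \emph{isolated} at time $t$ if it is inactive and no edge into it fires. At such a time $t\ge1$, \eqref{eq:msp} gives
\begin{equation}\label{eq:drift}
z_n(t+1)=z_n(t)-\alpha(t)/y_n(t)\le z_n(t)-\alpha(t).
\end{equation}
Our task is thus to isolate node $n$ for long periods.

\subsection{Bits with Limited Independence}

\begin{lemma}\label{lem:pair}
Let $s\ge1$ and $k\ge0$ be integers, and let $0<q\le1/(2s)$. There are $(k,q)$-independent laws $\nu_0,\nu_1$ on $\{0,1\}^s$ such that $\nu_0$ is supported on vectors with at most $k$ ones, and $(\nu_0+\nu_1)/2$ is the product law $\nu$ of mean $q$.
\end{lemma}

\begin{proof}
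Identify vectors with subsets of $[s]$, and put
\[
\nu_0(A)=\sum_{B\supseteq A,\ |B|\le k}(-1)^{|B\setminus A|}q^{|B|}.
\]
This vanishes if $|A|>k$. M\"obius inversion gives $\sum_{A\supseteq J}\nu_0(A)=q^{|J|}$ for $|J|\le k$, including $J=\emptyset$. For $|A|\le k$,
\[
\nu_0(A)=q^{|A|}\sum_{h=0}^{k-|A|}\binom{s-|A|}h(-q)^h .
\]
The terms alternate in sign and do not increase in absolute value, so $0\le\nu_0(A)\le q^{|A|}$. Also $\nu(A)\ge q^{|A|}(1-sq)\ge q^{|A|}/2$. Hence $\nu_1=2\nu-\nu_0$ is a probability law with the required properties.
\end{proof}

Given bits $\zeta(t)$, $t\ge0$, list the times at which $\zeta(t)=1$, and cut the list wherever two successive times differ by more than $M$. The pieces are the \emph{$M$-clusters} of $\zeta$.

\begin{lemma}\label{lem:sparse}
For all integers $k,M\ge1$, there are $q_0\in(0,1)$ and a $(k,q_0)$-independent sequence $\zeta$ that almost surely has infinitely many $M$-clusters, each with at most $k$ points.
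\end{lemma}

\begin{proof}
Let $s=2(kM+1)$ and $q=1/(2s)$. Partition $\integers$ into blocks of length $s$ in two ways, offset by $s/2$. Fill all blocks independently according to $\nu_0$ from Lemma~\ref{lem:pair}, and let $\zeta$ be the product of the two resulting sequences. It is $(k,q^2)$-independent. Any $kM+1$ consecutive times lie in a block of one of the partitions, and so contain at most $k$ ones. This excludes a cluster with more than $k$ points. The values of $\zeta$ at multiples of $s$ are independent, so infinitely many of them equal $1$.
\end{proof}

\begin{lemma}\label{lem:runs}
For each integer $r\ge1$ there is a $(2r-1,\frac12)$-independent sequence $\sigma$ with the following property. Almost surely, for infinitely many powers of two $T$, it vanishes on a subinterval of $[T,2T)$ of length at least $T^{1/r}/2$.
\end{lemma}

\begin{proof}
For a power of two $N$, the construction of~\cite{ABI} indexes $N$ bits by the field $\mathbb F_N$ and assigns to $\xi$ the bit
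\[
c_0+\operatorname{Tr}\Big(\sum_{j=1}^{r-1}c_j\xi^{2j-1}\Big),
\]
where $c_0\in\mathbb F_2$ and $c_j\in\mathbb F_N$ are independent and uniform. These bits are $(2r-1,\frac12)$-independent. Indeed, a linear relation among at most $2r-1$ of them would make the power sums of their indices vanish in degrees $0,1,3,\dots,2r-3$. By squaring, the power sums would vanish in all degrees up to $2r-2$, contradicting Vandermonde's determinant. All $N$ bits vanish with probability at least $1/(2N^{r-1})$.

For $T=2^h$, split $[T,2T)$ into intervals of length $N=2^{\lfloor h/r\rfloor}\ge T^{1/r}/2$. Fill all these intervals independently in this way, and let $\sigma(0)$ be an independent fair bit. There are $T/N\ge N^{r-1}$ intervals in $[T,2T)$, so at least one is all zero with probability at least $1-e^{-1/2}$. These events are independent over $h$, and the second Borel--Cantelli lemma applies.
\end{proof}

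\begin{lemma}\label{lem:steer}
For all integers $k,N\ge1$ there is an integer $M\ge1$ with the following property. If a set $E\subseteq\integers$ meets every interval of $N$ consecutive integers in $[0,M]$, then there are $M$ bits that are $(k,\frac12)$-independent and whose sum always lies in $E$.
\end{lemma}

\begin{proof}
Gaussian quadrature provides points $\xi_0<\dots<\xi_k$ and strictly positive masses that reproduce the moments of orders $0,\dots,k$ of the standard normal law. For large $M$, choose distinct $b_0,\dots,b_k\in E\cap[0,M]$ with $|b_j-(M+\xi_j\sqrt M)/2|\le N$. Let $X$ be binomial with parameters $M$ and $1/2$. Solve the Vandermonde system for masses at the points $(2b_j-M)/\sqrt M$ that reproduce the moments of orders $0,\dots,k$ of $(2X-M)/\sqrt M$.

As $M\to\infty$, the points tend to the $\xi_j$ uniformly in $E$, and the moments tend to the normal moments. The masses are therefore positive for some $M\ge k$ depending only on $k$ and $N$. They define a random variable $B\in E$ with the same first $k$ moments as $X$. Given $B$, draw uniformly a vector with exactly $B$ ones. Any $j\le k$ specified coordinates all equal $1$ with probability $\Ex\binom Bj/\binom Mj=\Ex\binom Xj/\binom Mj=2^{-j}$.
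\end{proof}

\subsection{A Network that Acts as a Relay}

Let $H_0$ have the edges $(j,1)$ for $j\ge2$. Let $H_1$ be $H_0$ together with the path $(1,2),\dots,(n-1,n)$. Although $H_1$ is strongly connected, the threshold forces it to occur $n-1$ times in quick succession before anything reaches node $n$.

\begin{proposition}\label{prop:relay}
Let $\theta\in(0,1]$ and $r\ge1$, and let $\sigma$ be a $(2r-1,\frac12)$-independent sequence. On an extension of its probability space, there is a sequence satisfying Assumption~\ref{as:k} of order $k=2r(n-1)-1$, with $\mathcal G=\{H_0,H_1\}$, and there is a constant $R$, such that node $n$ is isolated at every time $t\ge R$ for which $\sigma$ vanishes on $[t-R,t]$.
\end{proposition}

\begin{proof}
Put $m=n-1$, and choose an integer $K\ge1$ with $n2^{-K}<\theta$.

\emph{The weights.} For any sequence of the graphs $H_0,H_1$, if a node $j\ge2$ is active at a time $t\ge K$, then $(j-1,j)$ fired during $[t-K,t)$. Otherwise $y_j$ would be nonincreasing on $[t-K,t]$, because no other non-loop edge enters $j$. Node $j$ would then be active throughout, and would lose at least half its weight at each step. This would give $y_j(t)\le n2^{-K}<\theta$.

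Apply this observation backwards along the path. If node $n$ is not isolated at a time $t\ge mK$, we obtain times
\begin{equation}\label{eq:chain}
t-mK\le s_1<\dots<s_m\le t,\qquad s_{j+1}-s_j\le K,\qquad \Gp(s_j)=H_1 .
\end{equation}

\emph{The sequence.} Take $\zeta$ from Lemma~\ref{lem:sparse} with parameters $k$ and $M=K$, independently of $\sigma$. Let $q=1/(2k)$. Given $\zeta$ and $\sigma$, mark the points of each $K$-cluster $\mathcal C$ with bits, independently for different clusters. The marks have the law $\nu_{\sigma(\min\mathcal C)}$ from Lemma~\ref{lem:pair}, taken with length $|\mathcal C|\le k$, order $m-1$ and mean $q$. Set $\Gp(t)=H_1$ if $\zeta(t)=1$ and $t$ has mark $1$. Set $\Gp(t)=H_0$ otherwise.

\emph{Independence.} Let $J$ be a set of at most $k$ times, and condition on a realization of $\zeta$ that equals $1$ on $J$. If $|J\cap\mathcal C|\le m-1$, the marks on $J\cap\mathcal C$ all equal $1$ with probability $q^{|J\cap\mathcal C|}$, whatever $\sigma$ is. Since $k<2rm$, at most $2r-1$ clusters meet $J$ in $m$ or more points. Their bits $\sigma(\min\mathcal C)$ are independent and fair. Averaging over these bits replaces each of their laws by $(\nu_0+\nu_1)/2=\nu$. Consequently,
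\[
\Pr\big(\Gp(t)=H_1\text{ for all }t\in J\big)=(q_0q)^{|J|},
\]
and Assumption~\ref{as:k} holds with order $k$.

\emph{Isolation.} Let $R=(k+m)K$. The times in~\eqref{eq:chain} belong to a single cluster $\mathcal C$, and $\min\mathcal C\in[t-R,t]$ because $|\mathcal C|\le k$. If $\sigma$ vanishes on $[t-R,t]$, this cluster was marked according to $\nu_0$. It then has at most $m-1$ marks equal to $1$, so~\eqref{eq:chain} is impossible.
\end{proof}

\subsection{A Network that Acts as a Counter}

With a larger threshold, a network can act as a slow counter whose last node is rarely active. We use idle rounds to adjust the phase of this counter, in a way that no $k$ rounds reveal.

\begin{proposition}\label{prop:counter}
Let $\theta\in(0,1]$ and let $1\le k\le\theta\,n!/n^4$ be an integer. There is a sequence satisfying Assumption~\ref{as:k} of order $k$ for which node $n$ is almost surely isolated at all large times. Its support consists of three graphs, one of them strongly connected.
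\end{proposition}

\begin{proof}
The hypothesis forces $n\ge7$. Put $m=n-1$. Let $H$ have the edge $(n,1)$ and all edges $(j,i)$ with $j\le m$ and $i\le\min\{j+1,m\}$. Let $H^+$ be $H$ together with $(m,n)$, and let $H^\circ$ have only loops. The graph $H^+$ is strongly connected, and it acts exactly like $H$ when node $m$ is inactive. The graph $H^\circ$ leaves the weights unchanged.

\emph{The weights.} Apply $H$ for $N$ steps to any weight vector. Let $\phi_j$ be the total weight carried by any one non-loop edge leaving $j$. For $1\le j<m$, weight enters $\{j+1,\dots,m\}$ only through $(j,j+1)$, while $j$ edges leave this set from node $j+1$. The set initially holds at most $n$, so
\[
j\phi_{j+1}\le\phi_j+n .
\]
Since $\phi_1\le nN/2$, it follows that $\phi_m\le nN/(2(n-2)!)+n^2$. Each step at which $m$ is active adds at least $\theta/m$ to $\phi_m$. The number of such steps is therefore at most
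\[
\frac{n(n-1)N}{2\theta(n-2)!}+\frac{n^3}\theta\le\frac N{2k}+\frac{n^3}\theta .
\]
Fix an integer $N>2kn^3/\theta$. Then, along any orbit of $H$,
\begin{equation}\label{eq:rare}
\text{node $m$ is active at fewer than $N/k$ of any $N$ consecutive times.}
\end{equation}

\emph{The sequence.} Take $M$ from Lemma~\ref{lem:steer} for these $k$ and $N$. Take $\zeta$ from Lemma~\ref{lem:sparse}, with $M$-clusters $\mathcal C_1,\mathcal C_2,\dots$ in increasing order. We shall construct bits $\omega(t)$ and set
\[
\Gp(t)=\begin{cases}H^+&\text{if }\zeta(t)=1,\\ H&\text{if }\zeta(t)=0,\ \omega(t)=1,\\ H^\circ&\text{if }\zeta(t)=0,\ \omega(t)=0.\end{cases}
\]
For $h\ge2$, let $I_h$ consist of the $M$ times immediately before $\min\mathcal C_h$. It lies strictly between $\mathcal C_{h-1}$ and $\mathcal C_h$. Given $\zeta$, first draw independent fair bits $\omega(t)$ at all times outside $\bigcup_hI_h$. Then fill $I_2,I_3,\dots$ in turn, as follows.

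When we come to $I_h$, the weight vector $y$ at its start is already determined. Let $A$ be the set of integers $b\ge0$ such that node $m$ is active after $b$ applications of $H$ to $y$. For $t\in\mathcal C_h$, let $c_t$ count the times in $[\min\mathcal C_h,t)$ whose graph is not $H^\circ$. These numbers are also already determined. Define
\[
E=\{b\ge0:\ b+c_t\notin A\text{ for every }t\in\mathcal C_h\}.
\]
By~\eqref{eq:rare}, each of the at most $k$ times in $\mathcal C_h$ excludes fewer than $N/k$ of any $N$ consecutive values of $b$. Hence $E$ satisfies the hypothesis of Lemma~\ref{lem:steer}. Using fresh randomness, fill $I_h$ with $(k,\frac12)$-independent bits whose sum $b$ lies in $E$. There are finitely many possibilities for $E\cap[0,M]$, so a law for each can be fixed in advance.

\emph{Independence.} Condition on $\zeta$, and let $J$ be a set of at most $k$ times. The bits on $J\cap I_h$ are independent and fair, conditionally on the bits outside $\bigcup_jI_j$ and on those in $I_2,\dots,I_{h-1}$. Integrating out the intervals that meet $J$, from the last to the first, shows that $\omega$ is uniform on $\{0,1\}^J$. Thus the pairs $(\zeta(t),\omega(t))$ are identically distributed and $k$-wise independent, and so are the graphs.

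\emph{Isolation.} Fix $h\ge2$ and $t\in\mathcal C_h$. Suppose that node $m$ was inactive at the earlier points of $\mathcal C_h$. Then $H^+$ acted like $H$ at those points, so $y(t)$ is the result of $b+c_t$ applications of $H$ to $y$. Since $b\in E$, node $m$ is inactive at $t$ too. By induction, $(m,n)$ never fires after $\mathcal C_1$.

From then on node $n$ receives nothing. While active, it loses half its weight at every occurrence of $H$ or $H^+$. There are infinitely many such occurrences, so it eventually becomes inactive and remains so.
\end{proof}

\subsection{Proofs of the Main Results}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Let $r=\lfloor1/\gamma\rfloor$, so that $1/(r+1)<\gamma\le1/r$. The order $2r(n-1)$ is sufficient by Lemma~\ref{lem:words}(i) and Proposition~\ref{prop:upper}(i).

For the lower bound, use the costs~\eqref{eq:costs} and apply Proposition~\ref{prop:relay} to the sequence $\sigma$ of Lemma~\ref{lem:runs}. Almost surely, for infinitely many $T$, node $n$ is isolated for at least $T^{1/r}/2-R$ consecutive steps in $[T,2T)$. On these steps $\alpha(t)\ge T^{-1/r}/2$, so by~\eqref{eq:drift} its estimate falls by at least $1/4-o(1)$. Hence $\limsup_tF(z_n(t))\ge1/8>F^*$ almost surely, and the order $2r(n-1)-1$ is not sufficient.
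\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Take $\ell=n-1$ from Lemma~\ref{lem:words}(i). Part (i) follows from Proposition~\ref{prop:upper}(ii) and (iii) with $r=1$, since $\Sigma(T)=\Theta(T^{1-\gamma})$. For part (iii), use Proposition~\ref{prop:upper}(ii) with $r=2$. Then $Q_T\le\sum_{j\ge1}j^{-2}$ and $\Sigma(T)=\sqrt T$.

For part (ii), use the costs~\eqref{eq:costs} and apply Proposition~\ref{prop:relay} with $r=1$ and with all $\sigma(t)$ equal to a single fair bit. With probability $1/2$, node $n$ is isolated from time $R$ onwards. The value $z_n(R)$ is bounded by a constant, by~\eqref{eq:floor}, so on this event~\eqref{eq:drift} gives $z_n(t)\le C-\Sigma(t)$ for all $t\ge1$. Since $\sum_{t\le T}\alpha(t)\Sigma(t)\ge\Sigma(T)^2/2$, we get $\tilde z_n(T)\le C-\Sigma(T)/2$. As $F(z)\ge|z|$, it follows that $\Ex[F(\tilde z_n(T))]\ge\Sigma(T)/4-C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
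For part (i), Proposition~\ref{prop:counter} and~\eqref{eq:drift} give $z_n(t)\to-\infty$ almost surely with the costs~\eqref{eq:costs}. Parts (ii) and (iii) follow from the corresponding parts of Lemma~\ref{lem:words}, together with Proposition~\ref{prop:upper}(i) for $r=\lfloor1/\gamma\rfloor$.
\end{proof}

\end{document}
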